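# Kernelized bandit algorithms recover from failed confidence sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generic-GP algorithm of Hu, He and Sutherland multiplies a random weight by a confidence width that is guaranteed to be valid with probability only $1/2$. We ask what happens on the other half of the probability space. Suppose that the arm set is fixed, the kernel diagonal is bounded away from zero, and each weight is at least $c\ge1$ with probability at least $p$. We prove that the number of rounds in which the reward function lies outside the $c$-scaled confidence ellipsoid exceeds $n$ with probability $O((pn)^{-c^2/2})$. This bound does not depend on the dimension, the information gain $\gamma_T$ or the horizon, and its exponent is exact.

Consequently, on these kernels GP-UCB and OFUL have $O(\gamma_T\sqrt T)$ *expected* regret for every fixed failure probability $\delta$: the usual term $\delta T$ can be deleted. Both hypotheses are needed. If the kernel may vanish, the regret can be linear, which contradicts the original regret theorem for Generic-GP. If the arm set may change, the regret can be $T^{1-o(1)}$.

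## 1 Introduction

In a kernelized bandit [2, 3, 4], a learner pulls arms from a compact set $\mathcal X$ and sees noisy values of an unknown function $f^*$ in a Reproducing Kernel Hilbert Space (RKHS). Upper Confidence Bound (UCB) algorithms maintain an ellipsoid that contains $f^*$ at all times with probability $1-\delta$. The standard analysis gives up on the remaining event, and so bounds the expected regret by
$$\tilde O(\gamma_T\sqrt T)+O(\delta T).$$
One then has to let $\delta$ shrink with time.

Hu, He and Sutherland [1] instead fix $\delta=1/2$. Their algorithm, Generic-GP, scales the width by a weight $w_t$ drawn from an *exploration distribution*, and they argue that this weight compensates for the low confidence. Three of their four concrete algorithms, however, have $w_t\le1$, and one has $w_t\equiv1$. These algorithms never look beyond the ellipsoid. This raises a question: **once the ellipsoid has lost $f^*$, does it find it again, and how long does that take?**

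The self-normalized inequality behind the ellipsoid gives almost no answer. An adaptive design can keep $f^*$ outside the ellipsoid for $T/2$ rounds with probability $T^{-o(1)}$. We show that maximizing an upper confidence bound over a fixed arm set cannot produce such a design.

**Preview of Theorem 1.** Let $N_c$ count the rounds, over an infinite horizon, in which $f^*$ is outside the ellipsoid enlarged by a factor $c\ge1$. If $K(x,x)\ge\kappa^2>0$ and $w_t\ge c$ with probability at least $p$, then
$$\mathbb P\{N_c\ge n\}=O\big((pn)^{-c^2/2}\big).$$
Two independent arms already attain this exponent. Infinitely many correlated arms therefore do not worsen it.

**Preview of regret bounds.** With any constant $\delta$, Generic-GP has expected regret $O(\gamma_T\sqrt{T/p})$ when its weights have bounded second moments (Theorem 2). This covers all continuous stationary kernels, including Matérn and squared exponential kernels. It also covers linear bandits whose arms stay away from the origin.

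**Preview of lower bounds.** Weights in $[0,c]$ with $c<1$ can give regret $T^{1-c^2/2-o(1)}$, so the usual radius is exactly critical. With an arm at the origin, all bounded nonnegative weights can give linear regret (Theorem 3). With changing arm sets, the regret can be $T^{1-o(1)}$ even though all arms stay away from the origin (Theorem 4).

## 2 Preliminaries

**Bandit learning.** The arm set $\mathcal X\subset\mathbb R^d$ is compact. In round $t$ the learner draws a weight $w_t$, pulls $X_t\in\mathcal X$ and observes $Y_t=f^*(X_t)+\varepsilon_t$. Let $\mathcal F_t$ be the history through round $t$. For some $R>0$, the noise satisfies
$$\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_{t-1},w_t,X_t]\le e^{\lambda^2R^2/2}\quad\text{for all }\lambda\in\mathbb R .$$
The expected regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}(\max_{\mathcal X}f^*-f^*(X_t))$.

**RKHS.** The kernel $K$ is continuous and positive semidefinite, with $K(x,x)\le1$. Its RKHS is $H$, and $\|f^*\|\le D$ for some $D>0$. Write $\phi_x=K(\cdot,x)$ and $\|v\|_A^2=\langle v,Av\rangle$, and set
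$$V_t=\sum_{s\le t}\phi_{X_s}\phi_{X_s}^\top,\qquad \bar V_t=I+V_t,\qquad \hat f_t=\bar V_t^{-1}\sum_{s\le t}Y_s\phi_{X_s},\qquad \sigma_t(x)=\|\phi_x\|_{\bar V_t^{-1}}.$$

**RKHS complexity.** Let $L_t=\log\det\bar V_t$. The maximum information gain $\gamma_T$ is the supremum of $L_T/2$ over all arm sequences.

**Generic-GP.** Fix $\delta\in(0,1]$. In round $t$, draw $w_t$ from a distribution that may depend on $\mathcal F_{t-1}$, and pull
$$X_t\in\arg\max_{x\in\mathcal X}\ \hat f_{t-1}(x)+w_t\beta_{t-1}\sigma_{t-1}(x),\qquad \beta_t=R\sqrt{L_t+2\log(1/\delta)}+D .$$
Ties are broken by any measurable rule. The algorithm of [1] has $\delta=1/2$. The choice $w_t\equiv1$ gives OFUL [2] and GP-UCB in the form studied in [4], with unit regularization.

## 3 Related Work

**Confidence sets.** The analyses in [2, 3, 4] work on the event that the ellipsoid is always valid. Flynn et al. [5] obtain tighter sets from martingale mixtures, and we use mixtures of the same kind. Lai and Wei [6] and Lattimore [7] show that adaptive designs can make the log-determinant radius necessary. Our Theorem 4 adapts the inconsistency example in [6].

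**Randomized widths.** A shared random multiplier appears earlier in RandUCB [8], whose confidence level grows with the horizon. Theorem 2 of [1] states an expected regret bound at $\delta=1/2$ for every kernel. Section 4.3 gives a counterexample and locates the gap in its proof. Our Theorem 2 establishes, by a different argument, the rates claimed for the concrete algorithms of [1] when the kernel diagonal is bounded below.

**Learning without valid confidence sets.** The closest result is due to Ben Yahmed, Abeille, Janz and Calauzènes [9], who build on [10]. They prove high-probability regret bounds for LinUCB with any fixed width on smooth, strongly convex arm sets in finite dimension. They also show that small widths fail on a polygon. Their mechanism is exploration driven by curvature. We keep the log-determinant width, but assume neither curvature nor finite dimension, and we bound the number of failures itself.

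**Regret tails.** For finitely many independent arms, UCB is known to have polynomial regret tails [11, 12], caused by early underestimation of the best arm. Theorem 3 uses that mechanism. To our knowledge, no matching tail bound was known for linear or kernelized bandits.

## 4 Generic-GP at a Constant Confidence Level

Section 4.1 bounds the number of failures, and Section 4.2 derives regret bounds. Section 4.3 gives lower bounds. Section 4.4 returns to the concrete algorithms of [1].

### 4.1 Failures of the confidence set

For $c\ge1$, call a time $t\ge0$ a *$c$-failure* if
$$\|\hat f_t-f^*\|_{\bar V_t}>c\,\big(R\sqrt{L_t}+D\big),$$
and let $N_c$ be the total number of $c$-failures. The radius here corresponds to $\delta=1$. Hence, for every $\delta$, the ellipsoid of radius $\beta_t$ misses $f^*$ at most $N_1$ times.

**Theorem 1.** *Let $c\ge1$ and $\kappa,p>0$. Suppose that $K(x,x)\ge\kappa^2$ on $\mathcal X$ and that $\mathbb P\{w_t\ge c\mid\mathcal F_{t-1}\}\ge p$ for all $t$. Then, for all $n\ge1$,*
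$$\mathbb P\{N_c\ge n\}\le C\,(pn)^{-c^2/2}.$$
*The constant $C$ depends only on $c$, $\kappa$ and $D/R$. For fixed $c$, it is at most polynomial in $1/\kappa$, $D/R$ and $R/D$.*

For comparison, Markov's inequality applied to the mixture martingale bounds the probability that time $n$ is a $c$-failure by $n^{-(c^2-1)/2-o(1)}$. Theorem 1 adds $1/2$ to this exponent. At the usual radius $c=1$, that is the whole polynomial decay.

*Proof sketch; see Appendix B for details.* Let $x$ be the UCB maximizer at a failure. If $\sigma(x)>r$, pulling $x$ is informative, and this can happen at only about $r^{-2}$ failures. So we must show that a failure with $\sigma(x)\le r$ has probability about $r^{c^2}$.

At such a failure, the likelihood ratio of the Gaussian process prior against $f^*$ is at least $r^{1-c^2}$. It therefore suffices to obtain probability about $r$ when the reward function $f$ is drawn from the prior. In that model, the event requires a coincidence: $f$ must agree with the fixed function $f^*$ at $x$, to within about $r$. A union bound over the possible arms $x$ would be far too costly.

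Instead, we find a fixed direction $u\in H$ such that the coincidence almost never occurs for both $f$ and $f+su$ when $s\gg r$. The reason is that the maximizer of each run is also available in the other run. When we add the two optimality inequalities, $f^*$ cancels and a contradiction remains. Thus about $1/r$ translates of the event are nearly disjoint, and they all have comparable Gaussian measure. ∎

The last step resembles the thickening argument used to bound the Gaussian surface area of a convex set [13].

### 4.2 Regret bounds for Generic-GP

Let $\bar\beta=R\sqrt{2\gamma_T+2\log(1/\delta)}+D$.

**Theorem 2.** *Suppose that $K(x,x)\ge\kappa^2>0$ on $\mathcal X$, and let $\delta\in(0,1]$. The constants $C$ below are as in Theorem 1.*

*(a) If $\mathbb P\{w_t\ge1\mid\mathcal F_{t-1}\}\ge p$ and $\mathbb E[w_t^2]\le W^2$ for all $t\le T$, then*
$$\mathcal R(T)\le4(1+W)\,\bar\beta\sqrt{T\gamma_T/p}+CD\sqrt{T/p}.$$

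*(b) If $w_t\equiv c\ge1$ and every suboptimal arm has gap at least $\Delta>0$, then*
$$\mathcal R(T)\le\frac{16c^2\bar\beta^2\gamma_T}{\Delta}+CD\sum_{n=1}^Tn^{-c^2/2}.$$

In each bound, the second term is the entire cost of the failed rounds. It does not involve $\gamma_T$. The proof is in Appendix C.

### 4.3 Lower bounds

Both lower bounds use the linear kernel on $\mathbb R^2$, independent standard Gaussian noise, $R=D=1$, and any fixed $\delta$. They are proved in Appendices D and E.

**Theorem 3.** *Let $\kappa\in[0,1]$, $\mathcal X=\{e_1,\kappa e_2\}$ and $f^*=e_1$. Suppose that $0\le w_t\le c$ for some $c>0$. Put $\Lambda=\log(e+\kappa^2T)$. There is a constant $C=C(c,\delta)$ such that, with probability at least*
$$\exp\big(-c^2\Lambda/2-C\Lambda^{2/3}\big),$$
*the optimal arm is pulled at most $\lceil\Lambda^{1/3}\rceil$ times in the first $T$ rounds. In particular:*

*(a) If $\kappa=1$, then $\mathcal R(T)\ge T^{1-c^2/2-o(1)}$. If also $w_t\equiv c\ge1$, then $\mathbb P\{N_c\ge n\}\ge n^{-c^2/2-o(1)}$.*

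*(b) If $\kappa=0$, then $\mathcal R(T)=\Omega(T)$.*

Part (a) shows that the exponent in Theorem 1 is exact. Together with Theorem 2, it identifies two thresholds for a constant weight $c>0$ in linear bandits with arms away from the origin:

- The expected regret is $\tilde O(\sqrt T)$ on every instance if and only if $c\ge1$.
- It is polylogarithmic on every instance with a positive gap if and only if $c\ge\sqrt2$.

In part (b) we have $\gamma_T=\frac12\log(1+T)$. Taking $w_t\equiv1$ therefore contradicts Theorem 2 of [1]. The gap is in the proof of their Lemma 4, where the expected maximum of a "ghost" index is replaced by its conditional expectation given the true index. The two indices share $\hat f_{t-1}$, so they are not independent.

Next, let the learner choose from a set $\mathcal X_t$ that may depend on the past, as in [2]. Regret in round $t$ is then measured against the best arm of $\mathcal X_t$.

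**Theorem 4.** *There is an absolute constant $C$ with the following property. For all large $T$, there exist $f^*$ with $\|f^*\|\le1$ and adaptively chosen sets $\mathcal X_t$, each containing at most two arms of norm in $[1/2,1]$, such that weights $0\le w_t\le1$ give*
$$\mathcal R(T)\ge T\exp\big(-C\sqrt{\log T}\big).$$

The usual high-probability analysis of OFUL makes no distinction between fixed and changing arm sets. At a constant confidence level, their worst-case expected regrets are $T^{1/2+o(1)}$ and $T^{1-o(1)}$.

### 4.4 Concrete GP algorithms

Fix $\kappa>0$, $D$ and $R$, and take $\delta=1/2$. Theorem 2(a) applies with $W=1$ to all four algorithms of [1].

**Simple-UCB** has $w_t\equiv1$ and regret $O(\gamma_T\sqrt T)$. On the fixed instance of Theorem 3(a), its expected regret is $T^{1/2+o(1)}$, although the gap equals one.

**Simple-Bernoulli** and **Simple-Categorical** have weights in $[0,1]$ with mass at least $p$ at $1$. Their regret is $O(\gamma_T\sqrt{T/p})$. The bounds stated in [1] scale with $1/p$.

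**Simple-Gaussian** has $w_t\sim\mathcal N(0,1)$, so we may take $p=0.15$. Its regret is $O(\gamma_T\sqrt T)$, without the extra factor $\sqrt{\log T}$ in [1].

## 5 Conclusion and Future work

A constant confidence level is enough for Generic-GP on a fixed arm set with a nonvanishing kernel. Randomness in the weights is not needed for this. The optimistic choice of arm limits how long the confidence set can remain wrong, with the same tail exponent as for two independent arms.

Our results do not address the factor $\sqrt{\gamma_T}$ between UCB bounds and minimax regret. The numerical constant from our proof is also very large, and a practical value would be useful. Finally, Theorem 4 uses arm sets that react to the rewards. We do not know what happens when changing arm sets are chosen in advance.

---

# Appendix

Appendix A collects standard facts. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4, respectively. Dividing the rewards by $R$ does not change the algorithm. We therefore take $R=1$ throughout, with $D$ standing for $D/R$. We write $B_t=\|\hat f_t-f^*\|_{\bar V_t}$.

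## A Useful facts

**Fact 1 (Gaussian tails).** If $\xi\sim\mathcal N(0,1)$ and $y\ge0$, then $\mathbb P\{\xi^2>y\}\le e^{-y/2}$ and $\mathbb P\{\xi\le-y\}\ge e^{-(y+1)^2/2}/\sqrt{2\pi}$.

**Fact 2 (Elliptical potential).** We have
$$L_t-L_{t-1}=\log\big(1+\sigma_{t-1}(X_t)^2\big)\ge\sigma_{t-1}(X_t)^2/2.$$
Hence $\sum_{t\le T}\sigma_{t-1}(X_t)^2\le4\gamma_T$.

**The Gaussian process prior.** The space $H$ is separable; fix an orthonormal basis $(e_i)$. Let $Q$ be the law of a sequence $f=(f_i)$ of independent standard Gaussians. For $v\in H$, set $\langle f,v\rangle=\sum_if_i\langle e_i,v\rangle$ when the series converges, and $0$ otherwise. Put $f(x)=\langle f,\phi_x\rangle$.

These maps are jointly measurable. For each fixed $v$, the series converges almost surely under $Q$ and under its translates by elements of $H$. Our identities involve finitely many vectors $v$ for each run, so by Fubini's theorem we may ignore the exceptional null sets.

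**Fact 3 (Translation).** For a unit vector $u\in H$, $s\in\mathbb R$ and measurable $\Phi\ge0$,
$$\int\Phi(f+su)\,dQ=\int\Phi(f)\,e^{s\langle f,u\rangle-s^2/2}\,dQ .$$

**Likelihood ratios.** Define
$$Z_t(f)=\exp\Big(\tfrac12\sum_{s\le t}\big[\varepsilon_s^2-(Y_s-f(X_s))^2\big]\Big),\qquad M_t=\int Z_t(f)\,dQ,\qquad \tilde M_t=\int Z_t(\sqrt2f)\,dQ .$$
The $s$-th factor of $Z_t(f)$ is $\exp(\varepsilon_sh_s-h_s^2/2)$, where $h_s=f(X_s)-f^*(X_s)$. So $Z_t(f)$, $M_t$ and $\tilde M_t$ are nonnegative supermartingales starting at $1$.

**Fact 4 (Gaussian mixtures).** Let $\Pi$ be the projection onto the span of $\phi_{X_1},\dots,\phi_{X_t}$. Then
$$2\log M_t=B_t^2-L_t-\|f^*\|^2,\tag{1}$$
$$2\log\tilde M_t\ge2\log M_t+\tfrac12\|\hat f_t\|^2-\operatorname{tr}(I-\bar V_t^{-1}),\tag{2}$$
$$2\log\big(Z_t(f)/M_t\big)=L_t+\|\Pi f\|^2-\|\Pi f-\hat f_t\|_{\bar V_t}^2.\tag{3}$$
Under the probability measure $d\mu_t=(Z_t/M_t)\,dQ$, we have $\langle f-\hat f_t,v\rangle\sim\mathcal N(0,\|v\|^2_{\bar V_t^{-1}})$ for every $v\in H$.

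*Proof.* Drop the index $t$. Expanding the squares gives
$$2\log Z(f)=2\langle f,\bar V\hat f\rangle-\|\Pi f\|_V^2-\theta,\qquad \theta=\|\hat f\|_{\bar V}^2-B^2+\|f^*\|^2 .$$
For $\rho>0$, a finite-dimensional Gaussian integral yields
$$2\log\int Z(f/\sqrt\rho)\,dQ=\|\bar V\hat f\|^2_{(\rho I+V)^{-1}}-\log\det(I+V/\rho)-\theta .$$
Taking $\rho=1$ gives (1) and (3), and (3) identifies $\mu$. For (2), take $\rho=1/2$ and use, for each eigenvalue $\nu$ of $V$,
$$\frac1{\nu+1/2}\ge\frac1{1+\nu}+\frac1{2(1+\nu)^2},\qquad \log(1+2\nu)\le\log(1+\nu)+\frac\nu{1+\nu}.\qquad∎$$

## B Proof of Theorem 1

Below, $C$ may change from line to line. It depends only on $c$, $\kappa$ and $D$, and for fixed $c$ it is at most polynomial in $1/\kappa$, $D$ and $1/D$. Put
$$b_t=c(\sqrt{L_t}+D),\qquad U_t=\hat f_t+b_t\sigma_t .$$
Among the maximizers of $U_t$, choose $x_t$ measurably with the smallest value of $\sigma_t$. Then
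$$w_{t+1}\ge c\quad\Longrightarrow\quad\sigma_t(X_{t+1})\ge\sigma_t(x_t).\tag{4}$$
Indeed, $w_{t+1}\ge c$ gives $w_{t+1}\beta_t\ge b_t$. Adding the optimality inequalities for $x_t$ and $X_{t+1}$ gives
$$(w_{t+1}\beta_t-b_t)\big(\sigma_t(X_{t+1})-\sigma_t(x_t)\big)\ge0.$$
If the first factor vanishes, (4) follows from the choice of $x_t$.

The main step holds for every sampling rule, whether or not it pulls $x_t$.

**Lemma 1.** *There is an absolute constant $\ell_0$ such that the following holds for $\ell\ge\ell_0$ and $r=e^{-\ell/2}$. With probability at least $1-Cr^{c^2}e^{-D\sqrt\ell/2}$, every $c$-failure $t$ satisfies*
$$\sigma_t(x_t)>\kappa r\qquad\text{and}\qquad L_t\le(1+D^{-2})\ell^2 .$$

*Proof of Theorem 1.* Take
$$r=\frac{4\sqrt{1+D^{-2}}\,\log(pn)}{\kappa\sqrt{pn}},\qquad\ell=2\log(1/r).$$
The theorem is trivial when $pn\le C$. So we may assume that $pn\ge3$ and $\ell_0\le\frac12\log(pn)\le\ell\le\log(pn)$.

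Call a $c$-failure $t$ *explored* if $w_{t+1}\ge c$. On the event of Lemma 1, each explored failure increases $L$ by at least $\kappa^2r^2/2$, by (4) and Fact 2. The number of explored failures is then at most
$$1+\frac{2(1+D^{-2})\ell^2}{\kappa^2r^2}\le1+\frac{pn}8<\frac{pn}2 .$$

Given the past, each failure is explored with probability at least $p$. Apply the Chernoff bound to the indicators that the first $n$ failures are explored, setting an indicator to $1$ if that failure never occurs. It shows that, with probability at least $1-e^{-pn/8}$, either $N_c<n$ or at least $pn/2$ failures are explored. Therefore
$$\mathbb P\{N_c\ge n\}\le C(pn)^{-c^2/2}\,\ell^{c^2}e^{-D\sqrt\ell/2}+e^{-pn/8}\le C(pn)^{-c^2/2}.\qquad∎$$

### B.1 Proof of Lemma 1

Let $E$ be the event that both $2\log M_t$ and $2\log\tilde M_t$ are at most $c^2\ell+D\sqrt\ell$ for all $t$. Ville's inequality gives $\mathbb P(E^c)\le2r^{c^2}e^{-D\sqrt\ell/2}$. By (1), every $c$-failure satisfies
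$$2\log M_t\ge(c^2-1)L_t+2D\sqrt{L_t}.\tag{5}$$
On $E$, a $c$-failure with $L_t\ge\ell$ therefore has $D\sqrt{L_t}\le\ell$. This proves the bound on $L_t$.

Let $\tau$ be the first $c$-failure with $\sigma_\tau(x_\tau)\le\kappa r$, and let $F=E\cap\{\tau<\infty\}$. It remains to show
$$\mathbb P(F)\le C\ell^5r^{c^2}e^{-D\sqrt\ell},\tag{6}$$
since $\ell^5e^{-D\sqrt\ell/2}\le C$. Assume $\mathbb P(F)>0$. From now on, quantities without a time index are evaluated at $\tau$. In particular, $x=x_\tau$. Primes refer to a second run. Set
$$\eta=10^{-3},\qquad J=L+\|\hat f\|^2+4\|\hat f\| .$$

We use three lemmas, proved in the following subsections. The first records size estimates.

**Lemma 2.** *On $F$, we have $\ell\le L\le b^2\le C\ell^2$ and*
$$b<B,\qquad\max\{B,\|\hat f\|\}+2\le1.5\,b,\qquad J+B^2\le3.7\,b^2,\qquad\max_{\mathcal X}U\le f^*(x)+2.5\,b\kappa r .$$

The second finds a direction shared by many of the maximizers $x$.

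**Lemma 3.** *There exist a deterministic unit vector $u\in H$, numbers $a\in(0,1)$ and $z\ge\ell$, and an event $F_1\subseteq F$ with $\mathbb P(F)\le C\ell^3a\,\mathbb P(F_1)$, such that on $F_1$*
$$a<u(x)\le(1+\eta)a,\qquad z\le b^2<1.01z,$$
*and $B^2$ lies in a fixed interval of length $0.01z$.*

For a run in $F_1$, put $S=\bar V(\hat f-f^*)$, so that $\|S\|_{\bar V^{-1}}=B$. Define
$$G=\Big\{f:\ |\langle f-\hat f,v\rangle|\le2\|v\|_{\bar V^{-1}}\ \text{ for each }v\in\{\phi_x,\,u,\,\hat f,\,S\}\Big\},\qquad \pi(f)=\frac{Z(f)}M\,\mathbf 1_G(f).$$
By Fact 4, each of the four constraints fails with $\mu$-probability below $0.05$. Thus $\int\pi\,dQ=\mu(G)\ge1/2$.

For $f\in G$, we have $|f(x)-f^*(x)|\le(B+2)\sigma(x)$ and $|\langle f,u\rangle|\le\|\hat f\|+2$. By Lemma 2,
$$|f(x)-f^*(x)|\le2\sqrt z\,r,\qquad|\langle f,u\rangle|\le2\sqrt z .\tag{7}$$
Since $\bar V\succeq I$, equation (3) gives $2\log(Z(f)/M)\le L+\|\hat f\|^2+2\langle f-\hat f,\hat f\rangle$. Hence
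$$\pi\le e^{J/2}.\tag{8}$$

Set
$$s_0=\frac{9\sqrt z\,r}{\eta a},\qquad s_1=\frac1{4\sqrt z}.$$
If $\Phi\ge0$ vanishes outside $\{|\langle f,u\rangle|\le2\sqrt z\}$ and $0\le s\le s_1$, Fact 3 gives
$$\tfrac12\int\Phi\,dQ\le\int\Phi(f+su)\,dQ\le2\int\Phi\,dQ .\tag{9}$$

The third lemma says that the truncated posteriors of two runs barely overlap after a translation.

**Lemma 4.** *For any two runs in $F_1$ and any $s$ with $s_0\le s\le s_1$,*
$$\int\pi(f)\,\pi'(f+su)\,dQ\le3e^{-z/10}.$$

Now we prove (6). Define
$$q=\mathbb E[\mathbf 1_{F_1}M],\qquad\psi(f)=\mathbb E[\mathbf 1_{F_1}M\,\pi(f)],$$
where the expectation is over the run and $f$ is held fixed. Optional stopping for nonnegative supermartingales gives $q\le1$ and
$$0\le\psi(f)\le\mathbb E[\mathbf 1_{\{\tau<\infty\}}Z_\tau(f)]\le1.$$
Also $q/2\le\int\psi\,dQ\le q$. By (7), inequality (9) applies to $\psi$ and to its product with any nonnegative function. Writing the product of two expectations as an expectation over two independent runs, Lemma 4 gives
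$$\int\psi(f)\,\psi(f+su)\,dQ\le3e^{-z/10}q^2\qquad(s_0\le s\le s_1).$$

Let $k=\lfloor s_1/s_0\rfloor+1$ and $\Psi(f)=\sum_{j=0}^{k-1}\psi(f+js_0u)$. By (9),
$$\int\Psi\,dQ\ge\frac{kq}4,\qquad\int\Psi^2\,dQ\le2kq+6k^2e^{-z/10}q^2 .$$
For the diagonal terms of $\Psi^2$ we used $\psi^2\le\psi$. In each off-diagonal term we removed the smaller translation with (9).

Take $\ell_0$ large enough that $6e^{-\ell_0/10}\le1/32$. Then $(\int\Psi\,dQ)^2\le\int\Psi^2\,dQ$ gives $k^2q^2/32\le2kq$, so
$$q\le\frac{64}k\le\frac{64s_0}{s_1}\le\frac{C\ell^2r}a .$$
Finally, (5) and $L\ge\ell$ give $M\ge r^{1-c^2}e^{D\sqrt\ell}$ on $F_1$. Thus
$$a\,\mathbb P(F_1)\le C\ell^2r^{c^2}e^{-D\sqrt\ell},$$
and Lemma 3 yields (6). ∎

### B.2 Proof of Lemma 2

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $V$. We have $\kappa^2/(1+\nu_1)\le\sigma(x)^2\le\kappa^2r^2$, so $\log(1+\nu_1)\ge\ell$. Hence $L\ge\ell$ and
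$$\operatorname{tr}(I-\bar V^{-1})=\sum_i\frac{\nu_i}{1+\nu_i}\le1+\sum_{i\ge2}\log(1+\nu_i)\le1+L-\ell .$$
The bound $L\le(1+D^{-2})\ell^2$, already proved on $E$, gives $L\le b^2\le C\ell^2$. The inequality $b<B$ is the definition of a failure.

Combine (1), (2) and the bound on $\tilde M$ in $E$:
$$
\begin{aligned}
B^2+\tfrac12\|\hat f\|^2&\le c^2\ell+D\sqrt\ell+L+D^2+(1+L-\ell)\\
&\le(c^2+1)L+D\sqrt L+D^2+1\\
&\le2b^2-bD+1 .
\end{aligned}
$$
The last step uses $b=c(\sqrt L+D)$ and $c\ge1$. Since $B>b$, we get $B^2\le2b^2+1$ and $\|\hat f\|^2\le2b^2+2$. As $b^2\ge\ell_0$, this gives $\max\{B,\|\hat f\|\}+2\le1.5b$ for large $\ell_0$.

Next, $\|\hat f\|\le B+D$ and $D\le b$, so $\|\hat f\|^2-B^2\le2BD+D^2\le4bD$. Therefore
$$B^2+\|\hat f\|^2=\tfrac43\big(B^2+\tfrac12\|\hat f\|^2\big)+\tfrac13\big(\|\hat f\|^2-B^2\big)\le\tfrac83b^2+\tfrac43 .$$
It follows that $J+B^2\le\frac{11}3b^2+6b+\frac43\le3.7b^2$ for large $\ell_0$.

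Finally, $\max U=U(x)\le f^*(x)+(B+b)\sigma(x)\le f^*(x)+2.5\,b\kappa r$. ∎

### B.3 Proof of Lemma 3

The operator $\Sigma=\mathbb E[\phi_x\phi_x^\top\mid F]$ has trace at most $1$. Let $\lambda$ be its largest eigenvalue, with unit eigenvector $u$. We first show that $\lambda\ge1/(C\ell^2)$.

Draw two independent runs conditioned on $F$, and write $m=\hat f-f^*$ for the first. By symmetry, $f^*(x')\ge f^*(x)$ with probability at least $1/2$. In that case, the last bound of Lemma 2 gives
$$m(x')+b\sigma(x')\le2.5\,b\kappa r .$$
Since $r\le1/5$, this implies $\sigma(x')^2\le2m(x')^2/b^2+\kappa^2/2$. Using $\|\phi_{x'}\|^2\ge\kappa^2$, we obtain
$$\langle\phi_{x'},A\phi_{x'}\rangle\ge\kappa^2/2,\qquad\text{where }A=I-\bar V^{-1}+2mm^\top/b^2 .$$
The operator $A$ is positive semidefinite and independent of $x'$. Its trace is at most $L+2B^2/b^2\le C\ell^2$. Taking expectations,
$$\kappa^2/4\le\mathbb E[\operatorname{tr}(A\Sigma)\mid F]\le C\ell^2\lambda .$$

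For $j\ge1$, let $a_j=(1+\eta)^{-j}$ and
$$P_j^\pm=\mathbb P\{a_j<\pm u(x)\le(1+\eta)a_j\mid F\}.$$
Since $|u(x)|\le1$ and $\sum_ja_j=1/\eta$,
$$\lambda=\mathbb E[u(x)^2\mid F]\le4\sum_{j,\pm}a_j^2P_j^\pm\le\frac8\eta\max_{j,\pm}a_jP_j^\pm .$$
Choose a maximizing index and sign. Set $a=a_j$, and replace $u$ by $-u$ if necessary. The resulting event $F_0\subseteq F$ satisfies $\mathbb P(F)\le C\ell^2a\,\mathbb P(F_0)$.

Partition $F_0$ according to which interval $[z,1.01z)$, with $z=1.01^i\ell$ and $i\ge0$, contains $b^2$. By Lemma 2 there are at most $C\ell$ parts. On each part $B^2\in[z,3z)$, and we split this range into $200$ equal intervals. Let $F_1$ be the most likely of the resulting parts. ∎

### B.4 Proof of Lemma 4

For $\alpha\in(0,1)$, write $f_\alpha=f^*+\alpha(f-f^*)$. Let $\alpha_\pm=1/2\pm\eta$.

**Step 1: $f_\alpha$ rarely exceeds the upper confidence bound at a given arm.** We claim that for every arm $y$ and $\alpha\in\{\alpha_-,\alpha_+\}$,
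$$\mu\big(G\cap\{f_\alpha(y)>U(y)\}\big)\le\exp\big(-\tfrac12(3.95\,b^2-B^2)\big).\tag{10}$$
In the inner product defined by $\bar V^{-1}$, decompose
$$\phi_y/\sigma(y)=\cos\varphi\cdot S/B+\sin\varphi\cdot v,$$
where $v$ is a unit vector orthogonal to $S$ (take $v=0$ if $\sin\varphi=0$). Let $\zeta=\langle f-\hat f,S/B\rangle$ and $\xi=\langle f-\hat f,v\rangle$. On $G$ we have $|\zeta|\le2$. Under $\mu$, the variable $\xi$ is standard Gaussian or zero.

Since $f_\alpha-\hat f=\alpha(f-\hat f)-(1-\alpha)\bar V^{-1}S$,
$$\frac{f_\alpha(y)-\hat f(y)}{\sigma(y)}=\big(\alpha\zeta-(1-\alpha)B\big)\cos\varphi+\alpha\xi\sin\varphi .$$
If this exceeds $b$ and $f\in G$, the Cauchy–Schwarz inequality gives $((1-\alpha)B+2)^2+\alpha^2\xi^2>b^2$. For large $\ell_0$ we have $2\le0.001B$. Using $B\le1.5b$,
$$\xi^2>\frac{b^2-(0.502B)^2}{0.501^2}\ge3.95\,b^2-B^2 .$$
Fact 1 gives (10).

**Step 2: one of two such events must occur.** Let $s\ge s_0$, $f\in G$ and $f'=f+su\in G'$. We claim that
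$$f_{\alpha_-}(x')>U(x')\qquad\text{or}\qquad f'_{\alpha_+}(x)>U'(x).\tag{11}$$
Suppose not. Both $x$ and $x'$ belong to $\mathcal X$, so the last bound of Lemma 2, applied to each run, gives
$$
\begin{aligned}
f^*(x')+\alpha_-(f-f^*)(x')&\le f^*(x)+3\sqrt z\,r,\\
f^*(x)+\alpha_+(f'-f^*)(x)&\le f^*(x')+3\sqrt z\,r .
\end{aligned}
$$
By (7), applied to each run,
$$(f-f^*)(x')\ge-2\sqrt z\,r-su(x'),\qquad(f'-f^*)(x)\ge-2\sqrt z\,r+su(x).$$
Add the first two inequalities and use $\alpha_-+\alpha_+=1$:
$$s\big(\alpha_+u(x)-\alpha_-u(x')\big)\le8\sqrt z\,r .$$
By Lemma 3, the bracket is at least $a(\alpha_+-(1+\eta)\alpha_-)\ge\eta a$. So the left side is at least $9\sqrt z\,r$, a contradiction.

**Step 3: integration.** The two runs are fixed, so $x$ and $x'$ are fixed arms and (10) applies to them. Consider the part of the integral where the first alternative in (11) holds. Bound $\pi'$ by (8), and integrate $\pi$ using (10) with $y=x'$. This part is at most $\exp(\frac12(J'+B^2-3.95b^2))$. By Lemmas 2 and 3,
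$$J'+B^2-3.95\,b^2\le3.7\,b'^2+(B^2-B'^2)-3.95\,b^2\le(3.737+0.01-3.95)\,z\le-z/5 .$$
So this part is at most $e^{-z/10}$.

Where the second alternative holds, bound $\pi$ by (8). Remove the translation with (9), at the cost of a factor $2$, and apply (10) to the second run with $y=x$. The same calculation, with the runs exchanged, bounds this part by $2e^{-z/10}$. ∎

## C Proof of Theorem 2

Weights after round $T$ do not affect $\mathcal R(T)$, so we may choose them to satisfy the hypothesis of Theorem 1. Each round costs at most $2D$. The rounds that follow a $c$-failure therefore cost, in expectation, at most
$$2D\sum_{n=1}^T\mathbb P\{N_c\ge n\}\le CD\sum_{n=1}^T(pn)^{-c^2/2}.$$
This gives the second term in (a), with $c=1$, and in (b), with $p=1$. Now consider a round $t$ such that $t-1$ is not a $c$-failure. Dropping the index $t-1$, we have $|\hat f-f^*|\le b\sigma$ on $\mathcal X$.

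**(a)** Here $b\le\beta\le\bar\beta$. The optimality of $x$ and of $X_t$ gives
$$\max f^*\le\hat f(x)+b\sigma(x)\le\hat f(X_t)+w_t\beta\big(\sigma(X_t)-\sigma(x)\big)+b\sigma(x).$$
The regret of the round is thus at most $(1+|w_t|)\,\bar\beta\,(\sigma(X_t)+\sigma(x))$. By (4) and Fact 2,
$$p\,\mathbb E\sum_{t\le T}\sigma_{t-1}(x_{t-1})^2\le\mathbb E\sum_{t\le T}\sigma_{t-1}(X_t)^2\le4\gamma_T .$$
Also $\mathbb E\sum_{t\le T}(1+|w_t|)^2\le(1+W)^2T$. The Cauchy–Schwarz inequality gives the first term.

**(b)** Here $b\le c\beta$, so
$$\max f^*\le\hat f(X_t)+c\beta\sigma(X_t)\le f^*(X_t)+2c\bar\beta\sigma(X_t).$$
The regret of a round is either $0$ or at least $\Delta$, so it is at most its square divided by $\Delta$. By Fact 2, these rounds cost at most $16c^2\bar\beta^2\gamma_T/\Delta$ in total, on every run. ∎

## D Proof of Theorem 3

Let $k=\lceil\Lambda^{1/3}\rceil$. Realize the noise as two independent standard Gaussian sequences: $\xi_j$ for the $j$-th pull of $e_1$, and $\xi'_j$ for the $j$-th pull of $\kappa e_2$. While $t\le T$ and $e_1$ has been pulled at most $k$ times,
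$$\beta_t\le\tilde\beta:=\sqrt{\Lambda+\log(k+1)+2\log(1/\delta)}+1\le\sqrt\Lambda+C .$$

**The optimal arm looks bad.** Suppose that
$$\sum_{j\le k}\xi_j\le-c\tilde\beta\sqrt{k+1}-2(k+1).$$
After $k$ pulls, the index of $e_1$ is at most
$$\frac{k+\sum_{j\le k}\xi_j}{k+1}+\frac{c\tilde\beta}{\sqrt{k+1}}<-1 .$$
The required deviation is at most $c\sqrt\Lambda+C\Lambda^{1/6}$ standard deviations. By Fact 1, it has probability at least $\exp(-c^2\Lambda/2-C\Lambda^{2/3})$.

**The other arm looks better.** Apply Ville's inequality to $\exp(-2\sum_{i\le j}\xi_i'-2j)$. With probability at least $1-e^{-2}$, we have $\sum_{i\le j}\xi_i'\ge-(j+1)$ for all $j$. After $j$ pulls, the index of $\kappa e_2$ is then at least
$$\frac{\kappa^2\sum_{i\le j}\xi_i'}{1+\kappa^2j}\ge-1 .$$

The two events are independent. On their intersection, $e_1$ is not pulled a $(k+1)$-th time by round $T$, so the regret is at least $T-k$. This proves the main claim and both regret bounds.

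Finally, let $\kappa=1$ and $w_t\equiv c\ge1$. By Appendix C(b), rounds that do not follow a $c$-failure contribute $O(\log^2T)$ regret. Each round costs at most $1$. So on the same event $N_c\ge T/2$ for large $T$, and we take $T=2n$. ∎

## E Proof of Theorem 4

**The instance.** Number the rounds $0,\dots,T-1$. Let $n=\lfloor T/2\rfloor$, $\Lambda=\log n$ and $f^*=e_2/\Lambda$. For $t\ge0$, write
$$\bar u_t=\frac1{t+4}\sum_{s=1}^tu_s,\qquad\bar\varepsilon_t=\frac1{t+4}\sum_{s=1}^t\varepsilon_s .$$
The arm sets are as follows.

1. In round $0$, the only arm is $e_2$.
2. In rounds $1\le t\le n$, the only arm is $(1/2,u_t)$, where $u_t$ is $\bar u_{t-1}+\Lambda^{-1/4}\bar\varepsilon_{t-1}$ clipped to $[-1/2,1/2]$. This is the feedback rule of the example in [6].
3. In later rounds, the arms are $e_2$ and $(1/2,\bar u_n)$. For these rounds we set $u_t=\bar u_n$.

In the last phase $e_2$ is optimal, with gap at least $1/(2\Lambda)$.

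**A typical event.** Define
$$A_n=\sum_{t=1}^n\frac{t+3}{t+4}\,\bar\varepsilon_{t-1}^2,\qquad P_n=\sum_{t=1}^n\frac{t+3}{t+4}\,\bar\varepsilon_{t-1}\varepsilon_t .$$
We have $\mathbb EA_n=\Lambda+O(1)$. For $s\le t$,
$$0\le\operatorname{Cov}(\bar\varepsilon_s^2,\bar\varepsilon_t^2)=2\operatorname{Cov}(\bar\varepsilon_s,\bar\varepsilon_t)^2\le2/(t+4)^2,$$
so $\operatorname{Var}A_n=O(\Lambda)$. The martingale $P_n$ also has variance $O(\Lambda)$. By Chebyshev's inequality, Fact 1 and a union bound, there is an absolute constant $C_0$ such that, with probability at least $1/2$,
$$|A_n-\Lambda|\le C_0\sqrt\Lambda,\qquad|P_n|\le C_0\sqrt\Lambda,\qquad|\bar\varepsilon_t|\le C_0t^{-1/4}\ \text{ for all }t\ge1 .$$
Work on this event, which is independent of $\varepsilon_0$. Before any clipping, $\bar u_t-\bar u_{t-1}=\Lambda^{-1/4}\bar\varepsilon_{t-1}/(t+4)$. Hence the unclipped values of $u_t$ are uniformly $O(\Lambda^{-1/4})$, and no clipping occurs for large $T$.

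**The two indices.** Consider the data through a round $t\ge n$, and suppose that $e_2$ has not been pulled since round $0$. The usual updates for centered sums give
$$
\begin{aligned}
s_{uu}&:=\sum_{s=1}^tu_s^2-(t+4)\bar u_t^2=\sum_{s=1}^t\tfrac{s+3}{s+4}(u_s-\bar u_{s-1})^2=\Lambda^{-1/2}A_n,\\
s_{u\varepsilon}&:=\sum_{s=1}^tu_s\varepsilon_s-(t+4)\bar u_t\bar\varepsilon_t=\sum_{s=1}^t\tfrac{s+3}{s+4}(u_s-\bar u_{s-1})(\varepsilon_s-\bar\varepsilon_{s-1})=\Lambda^{-1/4}(P_n-A_n).
\end{aligned}
$$
The terms with $s>n$ vanish because $u_s=\bar u_{s-1}$. Solving the $2\times2$ normal equations gives
$$\det\bar V=\frac{t+4}4(2+s_{uu}),\qquad\sigma(e_2)^2=\frac1{2+s_{uu}},$$
$$\hat f(e_2)=\frac1\Lambda+\frac{\varepsilon_0+s_{u\varepsilon}-1/\Lambda}{2+s_{uu}},\qquad\hat f(1/2,\bar u_n)=\frac{\bar u_n}\Lambda+\bar\varepsilon_t .$$

For large $T$ we have $2+s_{uu}\le2\sqrt\Lambda$, and hence $\beta\le\sqrt\Lambda+2$. Moreover,
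$$s_{u\varepsilon}=-\Lambda^{3/4}+O(\Lambda^{1/4}),\qquad(\sqrt\Lambda+2)\sqrt{2+s_{uu}}=\Lambda^{3/4}+O(\Lambda^{1/4}).$$
The leading terms cancel, so $s_{u\varepsilon}+\beta\sqrt{2+s_{uu}}\le C_1\Lambda^{1/4}$ for an absolute constant $C_1$.

Suppose also that $\varepsilon_0\le-(C_1+1)\Lambda^{1/4}$. By Fact 1, this has probability $\exp(-O(\sqrt\Lambda))$. The index of $e_2$ is then at most $1/\Lambda-\Lambda^{-1/4}/2$. The index of the other arm is at least $-1/\Lambda-C_0n^{-1/4}$, which is larger for large $T$.

By induction, $e_2$ is never pulled in the last phase. Therefore
$$\mathcal R(T)\ge\frac12\,e^{-O(\sqrt\Lambda)}\cdot\frac{T-n-1}{2\Lambda}\ge T\exp\big(-C\sqrt{\log T}\big).\qquad∎$$
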